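# UNIFORM CONVERGENCE OF SPLINE MAXIMUM LIKELIHOOD ESTIMATES IN SEMIPARAMETRIC GENERALIZED LINEAR MODELS WITHOUT CONCAVITY

Claude

*Autonomous unpublished manuscript*

We study the unconstrained global maximizer of the likelihood when the nonparametric component of a semiparametric generalized linear model is fitted by tensor-product splines on $N$ equal cells. The design density is bounded above and below, the link is any smooth function with positive derivative, and the log-likelihood need not be concave. If the nonparametric component is continuous, $N\to\infty$ and $N\log n/n\to0$, then with probability tending to one the maximizer exists and obeys the same sup norm error bound as a least squares spline. If the component is only bounded and measurable, this remains true for $N\le n^{1-\epsilon}$, provided that the Kullback–Leibler divergence is unbounded in both directions. Without that proviso even the population fit can fail to exist. In both cases the parametric component is estimated efficiently when $N=o(n^{1/2})$ and suitable $L_2$ approximation conditions hold. The spacing of the knots matters. For linear splines with arbitrary knots and a uniform design, the population fits to success probabilities in $[\tau,1-\tau]$ are uniformly bounded if and only if $\tau>1/4$ for the logit link, and $\tau>1/6$ for the probit link.

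*Key words and phrases.* Generalized linear model, regression spline, nonconcave likelihood, information projection, sup norm rate, de Boor's conjecture.

## 1. Introduction

Let $\mathbf X=(\mathbf W,\mathbf Z)$ take values in $R^J\times[0,1]^d$, and suppose that the distribution of $Y$ given $\mathbf X$ is

$$\exp\big[b_1(\theta_0(\mathbf X))y+b_2(\theta_0(\mathbf X))\big]\,\nu(dy),\qquad \theta_0(\mathbf X)=\mathbf W^T\alpha_0+g_0(\mathbf Z).\tag{1}$$

The functions $b_1$ and $b_2$ are known, and $E(Y\mid\mathbf X)=b_3(\theta_0(\mathbf X))$ with $b_3=-b_2'/b_1'$. Chen (1995) estimates $(\alpha_0,g_0)$ by maximum likelihood after replacing $g_0$ with a spline on $N=K^d$ equal cubes. No bound is imposed on the spline coefficients. We ask what keeps such a fit bounded.

The question arises at two places in Chen's paper. His Condition 4 makes the log-likelihood concave, and he acknowledges that it looks restrictive. The proof of his Theorem 1 then asserts that the coefficients of the population fit are bounded, because the loss grows on the support of each B-spline. That support carries a fraction of order $1/N$ of the likelihood, so the argument does not give a bound independent of $K$. It does suggest that the growth of the loss, and not its shape, may be what matters.

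Consider binary responses whose baseline rate drifts with time. Concavity is lost if the Cauchy distribution function is used as the link, or if responses are misclassified with a known probability. Smoothness is lost if the baseline jumps. In either case a small integrated error is compatible with an arbitrarily high spike on a few cubes. The usual expansions of the likelihood equations cannot begin until such spikes are excluded.

We show that concavity is unnecessary when the knots are equally spaced and the design density is bounded above and below. For continuous $g_0$, nothing is needed in its place. For bounded measurable $g_0$, it suffices that the Kullback–Leibler divergence tend to infinity, however slowly or irregularly. The sample results allow $N\log n=o(n)$ in the first case and $N\le n^{1-\epsilon}$ in the second.

Section 2 discusses the role of concavity in earlier work, and Section 3 defines the estimate. Section 4 states the results for the population fit (Theorem 1), for the estimate (Theorems 2 and 3), and on the need for the assumptions (Theorems 4 and 5). Lemmas are collected in Section 5. The theorems are proved in Section 6 from a local inequality established in Section 7.

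For least squares, the corresponding theory is well developed. Douglas, Dupont and Wahlbin (1975) proved sup norm stability of $L_2$ projections on quasi-uniform meshes. Shadrin (2001) proved de Boor's conjecture that, in one dimension, the spline projection is stable for arbitrary knots. Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) developed the statistical consequences. Theorems 1 and 2 are likelihood counterparts of the results for regular meshes. Theorem 5 shows that the counterpart of Shadrin's theorem is false.

## 2. Remark on the role of concavity

Stone (1986, 1994), Chen (1995) and Huang (2001) locate a maximum of the likelihood near the truth and use concavity to conclude that it is global. Boundedness is obtained from the inequality $|u|_\infty\le CN^{1/2}\|u\|_2$ for splines. In Huang's synthesis this requires $N^2/n\to0$ and a uniform approximation error of order $o(N^{-1/2})$, which for a $p$-smooth function means $p>d/2$. The same inequality accounts for the factor $K^{d/2}$ in Chen's sup norm bounds.

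General sieve theory, as in Wong and Shen (1995), dispenses with concavity but gives rates in Hellinger distance. Mammen and van de Geer (1997) control the fit by a roughness penalty. The closest work is Cattaneo, Feng and Shigida (2025), who obtain uniform rates for a large class of convex and nonconvex losses, including nonsmooth losses that we do not treat. Their target function is smooth. Their general results for splines require $N^2/n\to0$ up to logarithms, and for a nonconvex loss they confine the coefficients to a fixed box.

We compare the maximizer with a competitor that is shrunk toward the truth near a given set of cells, and then absorb the cost of the transition region. Both steps come from regularity theory for variational problems [Widman (1971), Giaquinta and Giusti (1982)]. Multiplying a spline by a slowly varying cutoff is a device from finite element theory [Nitsche and Schatz (1974)].

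The difficulty here is that a spline times a cutoff is not a spline. The error made in returning to the spline space is small, but the loss may rise arbitrarily steeply, and at different speeds on its two sides. We therefore round the cutoff up or down separately for each coefficient, so that the error falls on the side where the loss is smaller at that coefficient's scale. The remaining cost is bounded one level set at a time by the Remez inequality. This uses only the monotonicity of the mean.

## 3. The estimate

Divide $[0,1]^d$ into $N=K^d$ equal cubes $Q$, called cells. Let $S$ be the space of tensor-product splines on this partition, with simple knots and fixed degrees $v_1,\dots,v_d\ge1$. Its B-splines $B_k$ are nonnegative and sum to one. Call $B_k$ *active* on $Q$ if it does not vanish identically there. Put

$$\mathcal M=\{\mathbf w^T\alpha+g(\mathbf z):\alpha\in R^J,\ g\in S\},\qquad \ell(y,t)=-b_1(t)y-b_2(t).$$

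The case $J=0$ is allowed. Primes on $\ell$ denote derivatives in $t$, so $\ell'(y,t)=b_1'(t)[b_3(t)-y]$.

Given a random sample of size $n$ from (1), a *maximum likelihood estimate* (MLE) is any global minimizer $\hat\theta=\mathbf w^T\hat\alpha+\hat g$ of $\sum_i\ell(Y_i,\theta(\mathbf X_i))$ over $\mathcal M$. A *population fit* is any global minimizer $\theta_{K0}=\mathbf w^T\alpha_{K0}+g_{K0}$ of $E\ell(Y,\theta(\mathbf X))$ over $\mathcal M$.

**CONDITION 1.** For every real $t$, $\exp[-\ell(\cdot,t)]$ is a probability density with respect to $\nu$. The functions $b_1,b_2$ have three continuous derivatives, and $b_1'>0$ and $b_3'>0$ on $R$.

**CONDITION 2.** The function $g_0$ is measurable, $|g_0|_\infty\le M$ and $|\alpha_0|\le M$. The vector $\mathbf X$ has a density bounded away from zero and infinity with respect to $\nu_0\times$ Lebesgue measure. Here $\nu_0$ is a compactly supported probability measure on $R^J$ that is not carried by an affine hyperplane.

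Condition 1 is the part of Chen's Condition 4 that does not concern concavity. Condition 2 includes his design condition and also permits discrete $\mathbf W$. The letters $c$ and $C$ denote positive constants that depend only on $b_1,b_2,M$, the degrees, $\nu_0$ and the density bounds, unless stated otherwise.

Norms $\|\cdot\|_r$ refer to Lebesgue measure, and $\rho_r(g)=\inf_{u\in S}\|g-u\|_r$. For a $p$-smooth function, $\rho_\infty(g)=O(K^{-p})$ when $p\le1+\min_jv_j$.

We also need a local approximant of $g_0$. For each $k$, choose a cell on which $B_k$ is active, fit $g_0$ on that cell by least squares using the active B-splines, and keep the coefficient of $B_k$. Let $s\in S$ be the spline with these coefficients.

## 4. Main results

The Kullback–Leibler divergence between the members $t_0$ and $t$ of the family is

$$D(t_0,t)=\int_{t_0}^t[b_3(x)-b_3(t_0)]\,db_1(x).$$

The next condition is used only when $g_0$ cannot be approximated uniformly.

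**CONDITION 3.** $D(0,t)\to\infty$ as $|t|\to\infty$.

This condition depends on the link only through its range. It holds for the normal, binomial, Poisson and gamma families with any link onto the whole interval of means. It also holds whenever $\ell$ is convex in $t$, since $D(0,\cdot)$ is then convex with a strict minimum at zero.

**THEOREM 1.** *Suppose that Conditions 1 and 2 hold. There are constants $c$ and $C$ with the following property for every $K$. If either* (a) *$\rho_\infty(g_0)\le c$ or* (b) *Condition 3 holds, then a population fit exists, and every population fit satisfies*

$$|\alpha_{K0}-\alpha_0|\le C\rho_2(g_0),\qquad \|g_{K0}-g_0\|_r\le C\rho_r(g_0),\quad 2\le r\le\infty.$$

*In case* (a) *the fit is unique.*

Since $\rho_\infty(g_0)\le M$, part (b) bounds the population fit uniformly in $K$ and in $g_0$. For $p$-smooth functions the theorem replaces Chen's bound $K^{-p+d/2}$ by $K^{-p}$.

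**THEOREM 2.** *Suppose that Conditions 1 and 2 hold, $K\to\infty$ and $N\log n/n\to0$. Assume one of the following:*

(a) *$g_0$ is continuous;*

(b) *Condition 3 holds and $N\le n^{1-\epsilon}$ for some $\epsilon>0$, on which the constants may depend;*

(c) *$\ell(y,\cdot)$ is convex for $\nu$-almost every $y$.*

*Then, with probability tending to one, an MLE exists and every MLE satisfies*

$$|\hat g-g_0|_\infty\le C\Big[\rho_\infty(g_0)+\sqrt{N\log n/n}\Big]\tag{2}$$

*and, for all $\mathbf z$,*

$$|\hat g(\mathbf z)-s(\mathbf z)|^2\le C\Big[N\!\int e^{-cK|\mathbf z-\mathbf z'|}(g_0-s)^2(\mathbf z')\,d\mathbf z'+|\hat\alpha-\alpha_0|^2+\frac{N\log n}{n}\Big].\tag{3}$$

*Moreover, $|\hat\alpha-\alpha_0|+\|\hat g-g_0\|_2=O_p(\rho_2(g_0)+\sqrt{N/n})$. In case* (a) *the MLE is unique with probability tending to one.*

For the parametric component, write $\omega=b_1'(\theta_0(\mathbf X))b_3'(\theta_0(\mathbf X))$ and define, as in Chen (1995),

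$$\mathbf h(\mathbf Z)=\frac{E(\omega\mathbf W\mid\mathbf Z)}{E(\omega\mid\mathbf Z)},\qquad \Sigma=E\,\omega(\mathbf W-\mathbf h)(\mathbf W-\mathbf h)^T.$$

Condition 2 makes $\Sigma$ positive definite, and $\Sigma^{-1}$ is the semiparametric variance bound. Put $\rho_2(\mathbf h)=\max_j\rho_2(h_j)$.

**THEOREM 3.** *Under the assumptions of Theorem 2,*

$$\hat\alpha-\alpha_0=\frac1n\sum_{i=1}^n\Sigma^{-1}[\mathbf W_i-\mathbf h(\mathbf Z_i)]\,b_1'(\theta_0(\mathbf X_i))\,[Y_i-b_3(\theta_0(\mathbf X_i))]+o_p(n^{-1/2})+O_p(r_n),$$

*where $r_n=N/n+\rho_2(g_0)^2+\rho_2(g_0)\rho_2(\mathbf h)$. If $r_n=o(n^{-1/2})$, then $n^{1/2}(\hat\alpha-\alpha_0)$ converges in distribution to the centered normal law with covariance $\Sigma^{-1}$.*

The last two theorems concern the assumptions. In both, $J=0$, $d=1$ and $Z$ is uniform.

**THEOREM 4.** *Suppose that Condition 1 holds, the splines have degree $v\ge1$, and $\int_0^\infty t^{1/v}\,dD(0,t)<\infty$. Let $g_0=T1_{\{z\ge1/2\}}$. If $T$ is sufficiently large, no population fit exists for any even $K\ge2v+2$.*

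**THEOREM 5.** *Consider binary regression with linear splines, and let $0<\tau<1/2$. The supremum of the sup norm of the population fit, over all finite knot sequences and all $g_0$ with $\tau\le b_3(g_0)\le1-\tau$, is finite if and only if $\tau>1/4$ for the logit link, and if and only if $\tau>1/6$ for the probit link.*

**REMARK 1.** Let $g_0$ be $p$-smooth with $0<p\le1+\min_jv_j$, and take $K\approx(n/\log n)^{1/(2p+d)}$. Then (2) gives the rate $(\log n/n)^{p/(2p+d)}$ of Stone (1982), for every link satisfying Condition 1. If $g_0$ has jumps, (3) shows that their effect on $\hat g$ decays exponentially with the number of intervening cells, apart from their effect through $\hat\alpha$.

**REMARK 2.** Suppose that $\rho_2(g_0)=O(K^{-p})$ and $\rho_2(\mathbf h)=O(K^{-q})$ with $p,q>d/2$. Theorem 3 then gives efficiency at $K\approx n^{1/(2p+d)}$, that is, without undersmoothing. Rate conditions of this form are familiar [Donald and Newey (1994), Cheng, Zhou and Huang (2014)]. What Theorem 3 adds is that they suffice for the unconstrained global maximizer without concavity. Chen's theorem is stated with no condition on $\mathbf h$, and we do not recover it in that form.

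**REMARK 3.** Theorem 4 applies to the inverse Gaussian family with the log link, and to logistic regression with a known positive misclassification rate. More generally, suppose that Condition 3 fails. After a reflection, $D(0,\infty)<\infty$. Composing $b_1,b_2$ with a sufficiently fast increasing diffeomorphism of $R$ makes the integral in Theorem 4 finite. Thus Condition 3 is necessary and sufficient for the conclusion of Theorem 1 to hold for all bounded $g_0$ and all links with a given range. We do not claim that it is necessary for each individual link.

**REMARK 4.** We do not know whether $N\le n^{1-\epsilon}$ can be weakened to $N\log n=o(n)$ in Theorem 2(b). The computation of the global maximizer is not addressed here.

## 5. Preliminary lemmas

Let $P$ be the law of $(\mathbf X,Y)$ and $P_n$ the empirical measure. The symbol $\mathbb P$ stands for either, so that the two fits can be treated together. Define

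$$\mathbb P_Q\varphi=N\,\mathbb P(\varphi1_{\{\mathbf Z\in Q\}}),\qquad L_Q(\theta)=\mathbb P_Q\,\ell(Y,\theta(\mathbf X)),\qquad L=\sum_QL_Q,$$

and define $P_Q$ in the same way. Let $|\pi|_Q$ be the supremum of $|\pi|$ on $\operatorname{supp}(\nu_0)\times Q$. Put $\bar v=\sum_jv_j$ and $\kappa=1/\bar v$. On a cell, every member of $\mathcal M$ is a polynomial in $\mathbf x$ of total degree at most $\bar v$.

**LEMMA 1.** *There are constants $C_0$ and $c_0\in(0,1/2]$ such that the following hold.*

(a) *If $u=\sum u_kB_k$ and $B_k$ is active on $Q$, then $|u_k|\le C_0|u|_Q$.*

(b) *If $\pi=\mathbf w^Ta+u\in\mathcal M$, then $|a|\le C|\pi|_Q$, $|\pi|_Q^2\le CP_Q\pi^2$ and $P_Q(|\pi|\ge c_0|\pi|_Q)\ge c_0$.*

(c) *If $u$ is a nonzero polynomial in $\mathbf z$ of total degree at most $\bar v$, then $\{\mathbf z\in Q:|u(\mathbf z)|\le t|u|_Q\}$ has Lebesgue measure at most $Ct^\kappa/N$.*

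(d) *$|s|_\infty\le C$, and $\|g_0-s\|_r\le C\rho_r(g_0)$ for $2\le r\le\infty$.*

**PROOF.** The B-splines active on a cell are linearly independent there [de Boor (1978)], and only finitely many configurations occur after rescaling. Equivalence of norms gives (a) and, with Condition 2, the first two parts of (b). The last part of (b) follows from the second and $P_Q1\le C$. Part (c) is the multivariate Remez inequality of Brudnyi and Ganzburg (1973). Finally, $g_0\mapsto s$ is a linear projection onto $S$. It is uniformly bounded on $L_r$ by (a) and locality, which gives (d). □

Fix a constant $T_0\ge|\theta_0|_\infty$, and put

$$\Delta_+(y)=\int_{T_0}^\infty[y-b_3(t)]_+\,db_1(t),\qquad \Delta_-(y)=\int_{-\infty}^{-T_0}[b_3(t)-y]_+\,db_1(t),\qquad \Delta=\Delta_++\Delta_-.$$

Let $\mathcal F$ consist of the sets $\{\pi_1(\mathbf x)\in I_1,\ \pi_2(\mathbf x)\in I_2,\ y\in I_3\}$, where the $I_j$ are intervals and the $\pi_j$ are polynomials of degree at most $2\bar v$. Define

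$$\gamma_Q=\sup\big\{|(\mathbb P_Q-P_Q)(\chi1_F)|:F\in\mathcal F,\ \chi\in\{1,Y,\Delta(Y)\}\big\},\qquad \gamma=\max_Q\gamma_Q.$$

Thus $\gamma=0$ when $\mathbb P=P$.

**LEMMA 2.** (a) *If $\mathbb P=P_n$ and $N\log n\le n$, then $E\gamma_Q^2\le CN/n$ and $\Pr(\gamma>C\sqrt{N\log n/n})\le1/n$ for $n\ge3$.*

(b) *If $\theta\in\mathcal M$, $|\theta|_Q\le A$ and $\pi$ is a polynomial of degree at most $2\bar v$, then*

$$|(\mathbb P_Q-P_Q)[\ell^{(i)}(Y,\theta)\pi]|\le C(A)\gamma_Q|\pi|_Q,\qquad i=1,2.$$

**PROOF.** The set $b_1([-T_0,T_0])$ is compact in the open interval $b_1(R)$. Hence $|Y|$ has a conditional exponential moment that is bounded in $\mathbf X$. Also,

$$\Delta_+(y)\le\sup_{t>\theta_0}[\ell(y,\theta_0)-\ell(y,t)].$$

For each $t>\theta_0$, the set where the bracket exceeds $x$ is an upper half-line. By Markov's inequality its conditional probability is at most $e^{-x}$. The same bound holds for the union of these nested sets. The argument for $\Delta_-$ is identical. Thus $G=(1+|Y|+\Delta(Y))1_{\{\mathbf Z\in Q\}}$ satisfies $EG^k\le k!\,C^k/N$ for $k\geq1$.

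The variable $U=n\gamma_Q/N$ is the supremum of centered sums over three VC-subgraph classes of fixed index with envelope $G$. For such classes $EU^2\le Cn\,EG^2$ [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1]. This proves the first claim.

Following Yurinskii (1976), write $U-EU$ as a sum of Doob martingale differences. The $i$th is at most $G_i+EG$ in absolute value. Therefore $E\exp[t(U-EU)]\le\exp(Ct^2n/N)$ for $0\le t\le c$. The choice $t=c\sqrt{N\log n/n}$ gives $\Pr(U>C\sqrt{n\log n/N})\le n^{-2}$. Summing over the cells proves (a).

For (b), write $b_1^{(i)}(\theta)$, $b_2^{(i)}(\theta)$ and $\pi$ as constants plus integrals of indicators of level sets of $\theta$ and $\pi$, and use the definition of $\gamma_Q$. □

From now on $\gamma\le1$. For a set $F\in\mathcal F$ that restricts only $\mathbf x$, put $I_t(F)=\mathbb P_Q[(b_3(t)-Y)1_F]$. Integrating $\ell'$ gives

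$$L_Q(\theta)-L_Q(\theta')=\int\big[I_t(\theta'\le t<\theta)-I_t(\theta\le t<\theta')\big]\,db_1(t).\tag{4}$$

**LEMMA 3.** *For all such sets $F$:*

(a) *$|I_t(F)|\le C(1+|b_3(t)|)(P_QF+\gamma)$ for every $t$;*

(b) *$\operatorname{sgn}(t)I_t(F)\ge(1+|b_3(t)|)(cP_QF-\gamma)$ for $|t|\ge T_0+1$;*

(c) *$\operatorname{sgn}(t)I_t(F)\ge-\zeta(t)$ for $|t|\ge T_0+1$, where $\zeta\ge0$ does not depend on $F$ and $\int\zeta\,db_1\le C\sqrt\gamma$.*

**PROOF.** The quantity $I_t(F)$ differs from $P_Q[(b_3(t)-b_3(\theta_0))1_F]$ by at most $\gamma(1+|b_3(t)|)$. This gives (a). Since $b_3$ is strictly increasing,

$$\operatorname{sgn}(t)[b_3(t)-b_3(\theta_0)]\ge c(1+|b_3(t)|)\quad\text{for }|t|\ge T_0+1,$$

which gives (b), and also (c) when $\gamma=0$.

Suppose that $\gamma>0$, and consider positive $t$. If $I_t(F)<0$, then $P_QF\le C\gamma$ by (b), so $\mathbb P_QF\le C\gamma$. For any $y_*$ we may therefore take

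$$\zeta(t)=C\gamma[y_*-b_3(t)]_++\mathbb P_Q\big([Y-b_3(t)]_+1_{\{Y>y_*\}}\big).$$

Let $y_*=\sup\{y:\Delta_+(y)\le\gamma^{-1/2}\}$. The function $\Delta_+$ is nondecreasing and left continuous, so $\Delta_+(y_*)\le\gamma^{-1/2}$. Hence

$$\int_{T_0+1}^\infty\zeta\,db_1\le C\sqrt\gamma+\mathbb P_Q(\Delta1_{\{Y>y_*\}})\le C\sqrt\gamma+\sqrt\gamma\,P_Q\Delta^2+\gamma\le C\sqrt\gamma.$$

Negative $t$ are treated in the same way. □

We next measure how much is lost on one cell by moving away from a bounded function. Put

$$\Phi(t)=\Big|\int_0^t(1+|b_3|)\,db_1\Big|,\qquad \Psi(t)=\min\{\Phi(t),\Phi(-t)\}.$$

Under Condition 3, $\Psi(t)\to\infty$ as $t\to\infty$. Fix $T\ge T_0+1$ and $\theta_*\in\mathcal M$ with $|\theta_*|_\infty\le T$. Set $A_0=4T/c_0$,

$$\mathcal E(A)=\begin{cases}A^2,&A\le A_0,\\ \Psi(c_0A/2),&A>A_0,\end{cases}\qquad\quad \sigma_Q^2=P_Q(\theta_*-\theta_0)^2+\gamma_Q^2.$$

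Note that $\mathcal E(A)\ge\Psi(2T)>0$ for $A>A_0$. The constants in Lemmas 4 and 5 may depend on $T$.

**LEMMA 4.** *If $\gamma$ is below a sufficiently small constant, then for every $\pi\in\mathcal M$,*

$$L_Q(\theta_*+\pi)-L_Q(\theta_*)\ge c\,\mathcal E(|\pi|_Q)-C\sigma_Q^2.$$

**PROOF.** Write $\theta=\theta_*+\pi$ and $A=|\pi|_Q$. On bounded sets $D(t_0,t)$ is comparable to $(t-t_0)^2$. If $A\le A_0$, Lemmas 1(b) and 2(b) bound the difference below by

$$P_QD(\theta_0,\theta)-P_QD(\theta_0,\theta_*)-C\gamma_QA\ge cA^2-C\sigma_Q^2.$$

Now let $A>A_0$, and use (4). Let $\bar\theta$ be $\theta$ truncated to $[-T,T]$. The integral over $[-T,T]$ is within $C\gamma$ of $P_Q[D(\theta_0,\bar\theta)-D(\theta_0,\theta_*)]$, and is therefore at least $-C\sigma_Q^2-C\gamma$.

The integrand is $I_t(\theta>t)$ for $t>T$ and $-I_t(\theta\le t)$ for $t<-T$. By Lemma 1(b), one of the sets $\{\pm\pi\ge c_0A\}$ has $P_Q$-measure at least $c_0/2$. Suppose it is the one with the plus sign; the other case is symmetric. On this set $\theta>c_0A/2$. By Lemma 3(b), the interval $(T,c_0A/2]$ contributes at least

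$$c[\Phi(c_0A/2)-\Phi(T)]\ge c[1-\Phi(T)/\Phi(2T)]\,\mathcal E(A).$$

The remaining levels contribute at least $-C\sqrt\gamma$ by Lemma 3(c). Since $\mathcal E(A)\ge\Psi(2T)$, the terms in $\gamma$ can be absorbed. □

## 6. Proofs of the theorems

### 6.1. A local inequality

The distance between two cells is the maximum difference between their coordinate indices. For a nonempty set $H$ of cells, let $\delta_Q$ be the distance from $Q$ to $H$. For each fixed $\mu>0$,

$$\sum_Qe^{-\mu\delta_Q}\le C(\mu)|H|.\tag{5}$$

The following lemma is proved in Section 7.

**LEMMA 5.** *Let $\gamma$ be below a sufficiently small constant. Suppose that $u=\sum u_kB_k$ satisfies*

$$L(\theta_*+u)\le L\Big(\theta_*+\sum t_ku_kB_k\Big)\quad\text{for all choices of }t_k\in[0,1].\tag{6}$$

*Put $A_Q=|u|_Q$ and $\mathcal E_Q=\mathcal E(A_Q)$. Then, for every nonempty $H$ and every $A\ge A_0$,*

$$\sum_Qe^{-\mu\delta_Q}\mathcal E_Q\le C\sum_Qe^{-\mu\delta_Q}\big[\sigma_Q^2+C(A)1_{\{A_0<A_Q\le A\}}\big]+C\sqrt\gamma\sum_{Q:\,A_Q>A}\mathcal E_Q.\tag{7}$$

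*The constants $\mu>0$ and $C$ do not depend on $A$. If $\ell$ is convex in $t$, the last term may be omitted.*

Define

$$\theta_s=\mathbf w^T\alpha_0+s,\qquad \varepsilon_Q^2=N\int_Q(g_0-s)^2+\gamma_Q^2,\qquad \bar\varepsilon^2=N^{-1}\sum_Q\varepsilon_Q^2.$$

**PROPOSITION 1.** *Fix an integer $j\ge1$, on which the constants may depend. There is $c_*>0$ with the following property. Suppose that $\gamma\le c_*$ and that one of these holds:*

(a) *$\max_Q\varepsilon_Q\le c_*$;*

(b) *Condition 3 holds and $N\gamma^{j/2}\le c_*$;*

(c) *$\ell$ is convex in $t$.*

*Then $L$ attains its minimum on $\mathcal M$. Every minimizer $\mathbf w^T\alpha+g$ satisfies $|\alpha-\alpha_0|\le C\bar\varepsilon$ and, for every cell $Q_0$,*

$$|g-s|_{Q_0}^2\le C\sum_Qe^{-\mu\operatorname{dist}(Q,Q_0)}\varepsilon_Q^2+C|\alpha-\alpha_0|^2.\tag{8}$$

*In case* (a) *the minimizer is unique.*

**PROOF.** Let $\theta=\mathbf w^T\alpha+s+u$ minimize $L$ over the compact set where $|\alpha-\alpha_0|\le m$ and $\max_k|u_k|\le m$. We prove the bounds for $\theta$ with constants independent of $m$. The constrained minimum is then constant for large $m$, so a global minimizer exists. Every global minimizer is a constrained minimizer for some $m$, so it satisfies the same bounds. The constant $c_*$ is chosen last.

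*Step 1: the parametric part.* Apply Lemma 4 with $\theta_*=\theta_s$ and sum over the cells. Since $L(\theta)\le L(\theta_s)$, some cell satisfies $\mathcal E(|\theta-\theta_s|_Q)\le C\bar\varepsilon^2$. If $\bar\varepsilon$ is below a small constant, this forces $|\theta-\theta_s|_Q\le A_0$, and Lemma 1(b) gives $|\alpha-\alpha_0|\le C\bar\varepsilon$. Otherwise we are in case (b) or (c). Then $\Psi$ is unbounded and $\bar\varepsilon\le C$, so $|\alpha-\alpha_0|\le C\le C'\bar\varepsilon$.

Now take $\theta_*=\mathbf w^T\alpha+s$, enlarging $T$ to a suitable constant. Condition (6) holds, and

$$\sigma_Q^2\le C(\varepsilon_Q^2+|\alpha-\alpha_0|^2)\le C.$$

For $A\ge A_0$, write $\mathcal S(A)=\sum_{Q:A_Q>A}\mathcal E_Q$.

*Step 2: boundedness in case* (a). Suppose that $H=\{Q:A_Q>A_0\}$ is nonempty. By (5) and (7) with $A=A_0$,

$$\mathcal S(A_0)\le Cc_*^2|H|+C\sqrt{c_*}\,\mathcal S(A_0).$$

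For small $c_*$ this contradicts $\mathcal S(A_0)\ge\Psi(2T)|H|$. Hence $|u|_\infty\le A_0$.

*Step 3: boundedness in cases* (b) *and* (c). Let $A'\ge A\ge A_0$ and $H=\{Q:A_Q>A'\}$. By (5) and (7),

$$\mathcal S(A')\le C'(A)|H|+C\sqrt\gamma\,\mathcal S(A).$$

This is trivially true if $H$ is empty. Choose $A'$, as a function of $A$, so that $\Psi(c_0A'/2)\ge2C'(A)$. The first term on the right is then at most $\mathcal S(A')/2$, and

$$\mathcal S(A')\le2C\sqrt\gamma\,\mathcal S(A).\tag{9}$$

In case (c) the right side of (9) is absent, so $|u|_\infty\le A'$.

In case (b), Lemma 4 and $L(\theta)\le L(\theta_*)$ give $\mathcal S(A_0)\le CN$. Applying (9) $j$ times produces a constant $A_j$ such that $\mathcal S(A_j)\le C_jN\gamma^{j/2}$. For small $c_*$ this is less than $\Psi(2T)$. The sum defining $\mathcal S(A_j)$ is therefore empty, and $|u|_\infty\le A_j$.

*Step 4: the local bound.* Enlarge $T$ once more, so that $A_0$ exceeds the constant bound just found for $|u|_\infty$. Then $\mathcal E_Q=A_Q^2$ on every cell. Inequality (7), with $A=A_0$ and $H=\{Q_0\}$, gives (8).

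In case (a), all minimizers lie in the convex set $|\theta-\theta_s|_\infty\le Cc_*$. On this set $P_Q|\theta-\theta_0|\le Cc_*$. Since $E[\ell''(Y,\theta_0)\mid\mathbf X]=\omega\ge c$, Lemmas 1(b) and 2(b) give

$$\mathbb P_Q[\ell''(Y,\theta)\pi^2]\ge(c-Cc_*)|\pi|_Q^2,\qquad \pi\in\mathcal M.$$

Thus $L$ is strictly convex there, which proves uniqueness. □

### 6.2. Proofs of Theorems 1 and 2

For Theorem 1 take $\mathbb P=P$, so that $\gamma=0$. Lemma 1(d) gives $\max_Q\varepsilon_Q\le C\rho_\infty(g_0)$ and $\bar\varepsilon\le C\rho_2(g_0)$. Hence Proposition 1 applies with $j=1$. Apply Young's convolution inequality with exponent $r/2$ to (8), and Jensen's inequality on each cell. This gives $\|g_{K0}-s\|_r\le C\|g_0-s\|_r$, and Lemma 1(d) completes the proof. □

For Theorem 2 take $\mathbb P=P_n$ and work on the event $\gamma\le C\sqrt{N\log n/n}$ of Lemma 2(a). In case (a), $\rho_\infty(g_0)\to0$, so $\max_Q\varepsilon_Q\to0$. In case (b), $N\gamma^{j/2}\to0$ for a fixed $j>4/\epsilon$. Thus in each case Proposition 1 applies for large $n$, and (8) gives (2) and (3). Averaging (8) over $Q_0$ gives

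$$N^{-1}\sum_Q|\hat\theta-\theta_s|_Q^2\le C\bar\varepsilon^2.\tag{10}$$

The remaining rates follow because $E\bar\varepsilon^2\le C[\rho_2(g_0)^2+N/n]$. □

### 6.3. Proof of Theorem 3

Let $\mathbf h_K$ be the componentwise projection of $\mathbf h$ onto $S$ in $L_2(\omega\,dP)$. It is bounded uniformly in $K$, by Theorem 1 for the normal model with identity link, $J=0$ and a reweighted design. Put $\mathbf V=\mathbf W-\mathbf h_K$. Its components belong to $\mathcal M$ and are orthogonal to $S$ in $L_2(\omega\,dP)$. Since $\rho_2(\mathbf h)\to0$, we have $\Sigma_K=P\omega\mathbf V\mathbf V^T\to\Sigma$.

The likelihood equations give $P_n\mathbf V\ell'(Y,\hat\theta)=0$. By Theorem 2, $\hat\theta$ is bounded with probability tending to one. A Taylor expansion and (10) therefore yield

$$\begin{aligned}P\mathbf V\ell'(Y,\hat\theta)&=P\omega\mathbf V(\hat\theta-\theta_0)+O(\bar\varepsilon^2)\\&=\Sigma_K(\hat\alpha-\alpha_0)+P\omega(\mathbf h-\mathbf h_K)(s-g_0)+O(\bar\varepsilon^2).\end{aligned}$$

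The middle term is $O(\rho_2(\mathbf h)\rho_2(g_0))$. Next, Lemma 2(b) with $i=2$, the Cauchy–Schwarz inequality and (10) give

$$\big|(P_n-P)\mathbf V[\ell'(Y,\hat\theta)-\ell'(Y,\theta_s)]\big|\le\frac CN\sum_Q\gamma_Q|\hat\theta-\theta_s|_Q\le C\bar\varepsilon^2.$$

Finally, $\mathbf V\ell'(Y,\theta_s)$ does not depend on the sample and converges in $L_2(P)$ to $(\mathbf W-\mathbf h)\ell'(Y,\theta_0)$, which has mean zero. By Chebyshev's inequality,

$$(P_n-P)\mathbf V\ell'(Y,\theta_s)=P_n(\mathbf W-\mathbf h)\ell'(Y,\theta_0)+o_p(n^{-1/2}).$$

Adding the three terms proves the expansion. The central limit theorem gives the last assertion. □

### 6.4. Proof of Theorem 4

Rescale so that the cells have length one and the jump is at zero. A population fit would minimize $\mathcal D(g)=\int D(g_0,g)$. Write

$$D_\infty=D(T,\infty),\qquad \eta_T=\int_T^\infty x^{1/v}\,dD(0,x).$$

For $t\ge T$ we have $D_\infty-D(T,t)\le\int_t^\infty dD(0,x)$. In particular, both $D_\infty$ and $\eta_T$ tend to zero as $T\to\infty$. For $t\le2$ and $T\ge3$, we have $D(T,t)\ge D(3,2)=:2c_1$. Hence, once $D_\infty\le c_1$,

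$$D(T,t)-D_\infty\ge c_11_{\{t\le2\}}-\int_T^\infty1_{\{|t|\le x\}}\,dD(0,x)\qquad\text{for all }t.\tag{11}$$

Let $B$ be the B-spline with support $[0,v+1]$. Let $g_1$ be $T$ times the sum of the B-splines supported in $[0,\infty)$. Then $g_1\ge0$, and $g_1=g_0$ outside $[0,v]$. By bounded convergence, $\mathcal D(g_1+aB)\to(v+1)D_\infty$ as $a\to\infty$. It suffices to show that no spline has $\mathcal D(g)\le(v+1)D_\infty$.

Suppose that $g$ does, and let $q$ be the polynomial that agrees with $g$ on $[-1,0]$. By Lemma 1(b), $\sup_{[-1,0]}|q|$ is small when $T$ is large, uniformly in $g$ and $K$. Thus $|q|\le1$ on $[0,1]$.

On $[0,1]$ we have $g=q+az^v$ for some $a$. With $A=\max(1,|a|)$, it follows that $g\le2$ on $[0,A^{-1/v}]$. Therefore $2c_1A^{-1/v}\le(v+1)D_\infty$, so $A=|a|$ is large. The coefficient of $B$ in $g$ is $v!\,a+O(1)$. By Lemma 1(a), $\sup|g|\ge cA$ on each of the $v+1$ cells of $[0,v+1]$. Integrating (11) over these cells and applying Lemma 1(c) gives

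$$\mathcal D(g)-(v+1)D_\infty\ge(c_1-C\eta_T)A^{-1/v}>0$$

for large $T$. This is a contradiction. □

### 6.5. Proof of Theorem 5

For both links, $\ell'(y,t)$ is strictly increasing in $t$ and decreasing in $y\in[0,1]$. Also $\ell'(1-y,-t)=-\ell'(y,t)$. The expected loss is strictly convex and coercive, so the fit exists and is unique for any knots. Define

$$G(a,b)=\int_0^1x\,\ell'\big(1-\tau,\ bx-a(1-x)\big)\,dx.$$

The substitution $x=(1+t)/2$ and symmetry give

$$4G(a,a)=\int_0^1b_1'(at)\big[t(2b_3(at)-1)-(1-2\tau)\big]\,dt.$$

Thus $G(a,a)$ has the sign of $m(a)-(1-2\tau)$, where $m(a)$ is the mean of $t(2b_3(at)-1)$ under the density on $[0,1]$ proportional to $b_1'(at)$.

For the logit link $b_1'=1$. Hence $m(a)<m_\infty=1/2$ for all $a\ge0$, and $m(a)\to m_\infty$ as $a\to\infty$. For the probit link,

$$\frac{t}{b_1'(t)}=b_3(t)\int_0^\infty e^{-x-x^2/(2t^2)}\,dx$$

increases to one on $t>0$. The density in question is therefore stochastically smaller than the density $2t$, and converges to it. The same two statements follow with $m_\infty=2/3$. We must show that the fits are bounded exactly when $1-2\tau<m_\infty$.

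Suppose that $1-2\tau<m_\infty$, and let $g$ be a fit with $|g|_\infty=a$. By symmetry assume that $g=a$ at some knot, and let $B$ be the hat function of that knot. On its support, $g\ge a(2B-1)$. The likelihood equation gives

$$0=\int B\,\ell'(b_3(g_0),g)\ge|\operatorname{supp}B|\,G(a,a).$$

Hence $m(a)\le1-2\tau$, which bounds $a$.

Suppose instead that $1-2\tau\ge m_\infty$, so that $G(a,a)<0$ for all $a\ge0$. The set of values taken by the fits at the right endpoint is symmetric about zero. Assume that its supremum $a_*$ is finite. By continuity there is $\eta>0$ such that $G(a,a_*+\eta)<0$ whenever $|a-a_*|<\eta$.

Choose knots and $g_0$ whose fit has $g(1)$ within $\eta/2$ of $-a_*$. Append an interval $[1,1+\epsilon]$ on which the success probability is $1-\tau$, and call the new fit $g_\epsilon$. Comparison with the constant extension of $g$ shows that the divergence of $g_\epsilon$ on $[0,1]$ exceeds its minimum by $O(\epsilon)$. Therefore $g_\epsilon(1)\to g(1)$ as $\epsilon\to0$.

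The likelihood equation for the last hat function is $G(-g_\epsilon(1),g_\epsilon(1+\epsilon))=0$. Since $G$ increases in its second argument, $g_\epsilon(1+\epsilon)>a_*+\eta$ for small $\epsilon$. After rescaling to $[0,1]$, this contradicts the definition of $a_*$. □

## 7. Proof of Lemma 5

Write $\theta=\theta_*+u$ and $v=\max_jv_j$. Two cells on which the same B-spline is active are at distance at most $v$. Put $\beta=c_0/(4C_0)$, and define $\lambda>0$ by $e^{\lambda v}=1+\beta$.

*The competitor.* For an integer $R\ge0$, let

$$\eta_Q=\exp[-\lambda(\delta_Q-R-v)_+].$$

For each $k$, choose a sign $\iota_k\in\{-1,1\}$ such that

$$\Phi\big(\iota_k(T+\beta|u_k|)\big)=\Psi(T+\beta|u_k|).$$

Consider the values $\eta_Q$ on the cells where $B_k$ is active. Let $\eta_k$ be their minimum if $\iota_ku_k\ge0$, and their maximum otherwise. Define

$$\tilde\theta=\theta_*+\sum_k(1-\eta_k)u_kB_k.$$

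By (6), $L(\theta)\le L(\tilde\theta)$. If $\delta_Q\le R$, then $\tilde\theta=\theta_*$ on $Q$. On any cell $Q$,

$$\tilde\theta=(1-\eta_Q)\theta+\eta_Q(\theta_*+\xi),\qquad \xi=\sum\xi_kB_k,\qquad \xi_k=(1-\eta_k/\eta_Q)u_k,\tag{12}$$

where the sum is over the active indices. The choice of $\eta_k$ and Lemma 1(a) give

$$\iota_k\xi_k\ge0,\qquad |\xi_k|\le\beta|u_k|\le c_0A_Q/4.\tag{13}$$

In particular, $|\tilde\theta-\theta|_Q\le2\eta_QA_Q$.

*The cost on a cell with $A_Q\le A$.* Between $\theta$ and $\tilde\theta$, the derivative of $D(\theta_0,\cdot)$ is at most $C(A)(A_Q+|\theta_*-\theta_0|)$ in absolute value. With Lemma 2(b), this gives

$$L_Q(\tilde\theta)-L_Q(\theta)\le C(A)\,\eta_Q(A_Q^2+\sigma_Q^2).\tag{14}$$

*The cost on a cell with $A_Q>A_0$.* Let $t_\pm=T+\max_k(\pm\xi_k)_+$. Since the B-splines are nonnegative and sum to one, $\theta_*+\xi$ takes values in $[-t_-,t_+]$. Also $t_\pm\le c_0A_Q/2$. We claim that

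$$\Phi(t_+)+\Phi(-t_-)\le C\mathcal E_Q.\tag{15}$$

If $t_+>T$, it is attained at an index with $\xi_k>0$, and hence with $\iota_k=1$. By (13),

$$\Phi(t_+)\le\Phi(T+\beta|u_k|)=\Psi(T+\beta|u_k|)\le\Psi(c_0A_Q/2)=\mathcal E_Q.$$

If $t_+=T$, then $\Phi(t_+)\le C\Psi(2T)\le C\mathcal E_Q$. The same argument applies to $t_-$, which proves (15).

Now express $L_Q(\tilde\theta)-L_Q(\theta)$ by (4). For $t>t_+$, the set $\{\theta\le t<\tilde\theta\}$ is empty by (12). The integrand is then $-I_t(\tilde\theta\le t<\theta)\le\zeta(t)$. For $t<-t_-$, the set $\{\tilde\theta\le t<\theta\}$ is empty, and the integrand is again at most $\zeta(t)$. By Lemma 3(c), these levels contribute at most $C\sqrt\gamma$.

For $t\in[-t_-,t_+]$, both sets in (4) are contained in $\{|\theta-t|\le2\eta_QA_Q\}$. For each fixed $\mathbf w$, the polynomial $\theta(\mathbf w,\cdot)-t$ has sup norm on $Q$ at least

$$A_Q-T-c_0A_Q/2\ge A_Q/2.$$

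By Lemma 1(c) and Condition 2, both sets have $P_Q$-measure at most $C\eta_Q^\kappa$. Integrate the bound of Lemma 3(a), and use (15) and $\mathcal E_Q\ge\Psi(2T)$. The result is

$$L_Q(\tilde\theta)-L_Q(\theta)\le C(\eta_Q^\kappa+\sqrt\gamma)\,\mathcal E_Q.\tag{16}$$

The same calculation, with $\xi$ unchanged and the mixing weight in (12) replaced by one, gives $L_Q(\theta_*+\xi)-L_Q(\theta)\le C\mathcal E_Q$. If $\ell$ is convex, (12) therefore improves the right side of (16) to $C\eta_Q\mathcal E_Q$.

*Summation.* Put

$$q_Q=\sigma_Q^2+C(A)1_{\{A_0<A_Q\le A\}},\qquad \mathcal R=\sqrt\gamma\sum_{Q:A_Q>A}\mathcal E_Q,$$

with $\mathcal R=0$ in the convex case. On cells with $\delta_Q\le R$, apply Lemma 4. On the other cells, apply (14) with the bound $A_0$ if $A_Q\le A_0$, (14) with the bound $A$ if $A_0<A_Q\le A$, and (16) if $A_Q>A$. Since $L(\theta)\le L(\tilde\theta)$ and $\sigma_Q\le C$,

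$$\sum_{\delta_Q\le R}\mathcal E_Q\le C\sum_{\delta_Q\le R}q_Q+C\sum_{\delta_Q>R}e^{-\kappa\lambda(\delta_Q-R)}(\mathcal E_Q+q_Q)+C\mathcal R,\tag{17}$$

where $C$ does not depend on $A$ or $R$.

Let $0<\mu\le\kappa\lambda/2$. For every integer $\delta\ge0$,

$$\sum_{R\ge\delta}(1-e^{-\mu})e^{-\mu R}=e^{-\mu\delta},\qquad \sum_{0\le R<\delta}(1-e^{-\mu})e^{-\mu R}e^{-\kappa\lambda(\delta-R)}\le C\mu e^{-\mu\delta},$$

with $C$ independent of $\mu$. Multiply (17) by $(1-e^{-\mu})e^{-\mu R}$ and sum over $R\ge0$. This gives

$$(1-C\mu)\sum_Qe^{-\mu\delta_Q}\mathcal E_Q\le C\sum_Qe^{-\mu\delta_Q}q_Q+C\mathcal R.$$

Choosing $\mu$ so that $C\mu\le1/2$ proves (7). □
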